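# CAN ROLLOUTS REPLACE THE CRITIC? A SIZE–SIMULATION TRADEOFF FOR LEARNING WHITTLE INDICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An arm with $d$ states has only $d$ Whittle indices, yet Whittle Q-learning trains about $2d^2$ numbers to find them. Recent experiments suggest that simulator rollouts allow much smaller learners. We ask how much size can be saved, over all architectures and all update rules whose stationary points give the indices. Suppose each term of the update uses at most $D$ simulator calls, chosen adaptively and combined in any way. We prove that exact indices require at least $(d^2-1)/(16D)$ trained parameters, under a mild regularity condition that cannot be dropped. The order is tight at both ends: with one call the optimal size is exactly $d^2$, and $d+1$ calls remove the critic altogether. For index error $\epsilon$ and rollouts of horizon $T$, the optimal size is $d\,(1+\min\{d,\sqrt{\gamma^T/\epsilon}\})$ up to a factor $O(T)$, where $\gamma$ is the discount factor. The main proof counts complex lines in the set of arms that share a stationary point.

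## 1 INTRODUCTION

The Whittle index (Whittle, 1988) summarizes an arm of a restless bandit by one number per state. Model-free methods usually train far more than that. Whittle Q-learning (WQL) keeps a Q-function for each state's activation price, so it has $2d^2+d$ parameters on $d$ states (Avrachenkov & Borkar, 2022; Robledo et al., 2024). For rested arms, Dhankhar et al. (2024) reduce the count to $d^2+d$. A price grid of spacing $\epsilon$, as in Fu et al. (2019), needs order $d/\epsilon$ parameters.

Anonymous (2027) observed that WQL degrades when its networks are small. Their Whittle actor-critic (WAC), whose objective resembles that of Nakhleh & Hou (2022), adds truncated rollouts to a learned critic. It matches WQL with about 150 times fewer parameters. They attribute the gap to the capacity of the Q-network. However, a comparison of two pipelines cannot tell whether some better update rule would avoid this bottleneck.

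We therefore ask: "How many parameters must any index learner train, given the amount of simulation in one update?" Our answers hold under the active-time condition used to analyze WAC.

Our main result is that size times simulation must be of order at least $d^2$ (Theorem 4.1). It covers rollouts, double sampling, tree search and nonlinear functions of a minibatch. We give one exact learner with $d^2$ parameters and one call, and another with $d$ parameters and $d+1$ calls. The first size is optimal to the last parameter. The second learner is critic-free, and its number of calls is optimal in order. We then allow an index error and determine, up to a logarithmic factor, how rollout length trades against critic size (Theorem 4.2). With single transitions, this improves the size of a price grid from $d/\epsilon$ to the optimal order $d/\sqrt\epsilon$.

The closest lower bounds come from property elicitation. Frongillo & Kash (2021) bound the dimension of a report using the fact that one observation imposes linear constraints on the distribution. Our one-call and rollout bounds use this idea. Casalaina-Martin et al. (2017) note that $D$ observations impose polynomial constraints of degree $D$, and derive lower bounds for one-dimensional reports. Theorem 4.1 needs a bound in which the dimension and the degree are both large. We obtain it from a line-counting argument and a theorem of Ovsienko (2003) on nilpotent matrices.

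## 2 PROBLEM FORMULATION

### 2.1 Preliminaries on the Whittle index

An arm $\mathcal E$ has states $1,\dots,d$ with $d\ge2$, and actions $0$ (passive) and $1$ (active). A *simulator call* at $(s,a)$ returns a cost $C\in[0,1]$ with mean $c(s,a)$ and a next state $s'\sim P_a(s,\cdot)$. The two may be correlated, and different calls use independent randomness. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$.

At price $\lambda$, the stage cost is $c(s,a)+\lambda a$. For a deterministic stationary policy $\pi$, let $V^\pi_\lambda$ and $Q^\pi_\lambda$ be the discounted costs, and let $\mathrm{AT}^\pi\in[0,H]^d$ be the discounted active time. A star denotes optimal values. The advantage $A^\pi_\lambda(s)=Q^\pi_\lambda(s,1)-Q^\pi_\lambda(s,0)$ is affine in $\lambda$, with slope
$$w^\pi(s)=1+\gamma\big(P_1(s,\cdot)-P_0(s,\cdot)\big)\mathrm{AT}^\pi .$$
The active-time condition is equivalent to the positivity of all these slopes (Anonymous, 2027, Appendix H). We fix a margin $\kappa\in(0,1/2]$ and call an arm *admissible* if $w^\pi(s)\ge\kappa$ for all $\pi$ and $s$.

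For such an arm, $A^*_\lambda(s)$ is continuous and piecewise affine in $\lambda$, and its slopes are among the $w^\pi(s)$. Its unique zero is the Whittle index $\phi^*_s$, and
$$|\lambda-\phi^*_s|\le|A^*_\lambda(s)|/\kappa. \tag{1}$$
The all-passive policy is optimal at $\lambda=H$ and the all-active policy at $\lambda=-H$. Hence every index lies in $\Lambda=[-H,H]$.

### 2.2 Formulation of the learner-size problem

**Definition 2.1 (Learner).** A learner of size $m$ consists of a set $\Theta\subseteq\mathbb R^m$, an arbitrary readout $\Phi:\Theta\to\mathbb R^d$, and an update $\theta\leftarrow\theta+\alpha\xi$. The vector $\xi$ is a finite sum of integrable terms. Each term is computed from $\theta$, private randomness and its own adaptively chosen simulator calls.

- In a *$D$-call learner*, each term makes at most $D$ calls.
- In a *$T$-rollout learner*, the calls of each term form one trajectory of at most $T$ steps.

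Here $\theta$ collects all trained quantities, including those of the actor and the critic. Averaging over a minibatch does not increase $D$ or $T$. WQL with simulator samples is a one-call learner, and WAC with trajectories of length $T$ is a $T$-rollout learner, whatever networks they use.

Let $F_{\mathcal E}(\theta)=\mathbb E[\xi]$, and call $\theta$ *stationary* for $\mathcal E$ if $F_{\mathcal E}(\theta)=0$.

**Definition 2.2 (Accuracy).** A learner is *$\epsilon$-accurate* if, for every admissible arm, a stationary point exists and every stationary point satisfies $\|\Phi(\theta)-\phi^*\|_\infty\le\epsilon$. It is *exact* if this holds with $\epsilon=0$.

This is the kind of guarantee proved for tabular WAC. It matters especially in changing environments. If two arms with different indices share a stationary point, then a switch between them leaves the mean update at zero.

We call a learner *tame* if, for each arm, $\Theta$ is a countable union of sets on which $F_{\mathcal E}$ is Lipschitz. This permits thresholds, sorting and ReLU gradients. Some such condition is necessary when $D\ge2$. Otherwise one real number could encode a whole model, and two calls per term would estimate its squared distance from the true model.

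## 3 SMALL INDEX LEARNERS

Given $\phi\in\mathbb R^d$, rank the states by $\phi$ and break ties by label. Let $\pi_j$ activate exactly the states ranked above $j$. WAC seeks a zero of the residual
$$r(\phi)=\max_j\big|A^{\pi_j}_{\phi_j}(j)\big|.$$
We have $r(\phi^*)=0$, because $\pi_j$ is then optimal at price $\phi^*_j$. The converse is essentially the partial-conservation-law argument of Niño-Mora (2001); see also Anonymous (2027, Theorem G.13). We need a quantitative form whose constants do not depend on $d$. Its proof is in Appendix A.

**Lemma 3.1.** *For every admissible arm, every $\phi$ and every $j$,*
$$0\le V^{\pi_j}_{\phi_j}-V^*_{\phi_j}\le\frac{2H^2}{\kappa}\,r(\phi),\qquad \|\phi-\phi^*\|_\infty\le\frac{2H^2}{\kappa^2}\,r(\phi).$$

### 3.1 One call and $d^2$ parameters

Store $\phi$, which is the readout, and vectors $U_1,\dots,U_d\in\mathbb R^d$ with $U_j(j)=0$. These are $d^2$ numbers. One call gives an unbiased estimate of
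$$e_j(s,a)=c(s,a)+\phi_ja+\gamma P_a(s,\cdot)U_j-U_j(s).$$
For $s\ne j$, update $U_j(s)$ by an estimate of $e_j(s,\pi_j(s))-e_j(j,0)$. Update $\phi_j$ by an estimate of $e_j(j,0)-e_j(j,1)$.

Since $\pi_j(j)=0$, the mean update of $U_j$ vanishes exactly when $U_j-V^{\pi_j}_{\phi_j}$ is constant. The mean update of $\phi_j$ is then $-A^{\pi_j}_{\phi_j}(j)$. By Lemma 3.1, this tame learner is exact.

### 3.2 Removing the critic with $d+1$ calls

Store only $\phi$. For each $j$, call the simulator at $(s,\pi_j(s))$ for $s=1,\dots,d$, and then at $(j,1)$. A call at $(s,a)$ contributes the row $(\mathbf e_s-\gamma\mathbf e_{s'},\ C+\phi_ja)\in\mathbb R^{d+1}$, where $\mathbf e_s$ is a unit vector. Update $\phi_j$ by minus the determinant of these rows.

The rows are independent, so the mean determinant is the determinant of the mean rows. By the Schur complement formula it equals $\Delta_j(\mathcal E,\phi_j)$, where
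$$\Delta_j(\mathcal E,\lambda)=\det(I-\gamma P_{\pi_j})\,A^{\pi_j}_\lambda(j). \tag{2}$$
The first factor is positive, so this tame learner is also exact. For a fixed policy $\pi_j$, the same calculation shows that $\Delta_j$ is a polynomial in $(P_0,P_1,c,\lambda)$.

### 3.3 A compressed critic with rollouts

The function $\lambda\mapsto Q^*_\lambda(s,a)$ is concave, so we store a few of its tangents and learn where to place them. The placement adapts Dudley's (1974) approximation of convex bodies.

Fix an integer $K\ge1$, and let $J$ be the largest integer with $K\gamma^{J/4}\ge1$. For levels $i=0,\dots,J$, put
$$K_i=\lceil K\gamma^{i/4}\rceil,\qquad \delta_i=3H/K_i,\qquad \sigma_i=\delta_i^2/H.$$
For each $(i,s,a)$ and $k=0,\dots,K_i$, store a slope $p_k\in[0,H]$ and a value $v_k$. With knots $\ell_k=-2H+k\delta_i+p_k$, define
$$Q^i_\lambda(s,a)=\min_k\{v_k+p_k(\lambda-\ell_k)\},\qquad V^i_\lambda(s)=\min_aQ^i_\lambda(s,a),\qquad V^{J+1}_\lambda=0.$$
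One call at $(s,a)$ gives the target $\hat f(\lambda)=C+\lambda a+\gamma V^{i+1}_\lambda(s')$. The updates of $p_k$ and $v_k$ are, respectively,
$$\frac{\hat f(\ell_k+\sigma_i)-\hat f(\ell_k)}{\sigma_i}-p_k \qquad\text{and}\qquad \hat f(\ell_k)-v_k. \tag{3}$$
Appendix B combines this critic with WAC rollouts and proves the following.

**Theorem 3.2.** *For all integers $K,T\ge1$, there is a $T$-rollout learner of size at most $50HKd$ that is $\epsilon$-accurate with $\epsilon=640H^5\gamma^T/(\kappa K)^2$.*

## 4 THEORETICAL LIMITS FOR ALL LEARNERS

We first consider exact learning. The proof is in Appendix C.

**Theorem 4.1 (Size times simulation).**

*(a) Every tame, exact $D$-call learner of size $m$ satisfies*
$$mD\ge\frac{d^2-1}{16}.$$

*(b) Every exact one-call learner, tame or not, has size at least $d^2$.*

*Moreover, tame exact learners exist with $(m,D)=(d^2,1)$ and with $(m,D)=(d,d+1)$.*

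Thus no constant amount of simulation per term changes the quadratic size. Exact learning with $O(d)$ parameters becomes possible precisely when $D$ reaches order $d$. The kernels and mean costs have $2d^2$ free parameters, so part (b) says that a one-call learner must train half as many numbers as the model contains.

In practice a small index error is acceptable, and then short rollouts do help. The proof of the next result is in Appendix D.

**Theorem 4.2 (Size, rollouts and accuracy).** *Let $d\ge8T$ and $0\le\epsilon<1/2$. Put $K_*=\min\{d,\sqrt{\gamma^T/\epsilon}\}$, with $K_*=d$ if $\epsilon=0$. The least size $m_*$ of an $\epsilon$-accurate $T$-rollout learner satisfies*
$$c_1\,d\,(1+K_*/T)\le m_*\le c_2\,d\,(1+K_*),$$
*where $c_1,c_2>0$ depend only on $\gamma$ and $\kappa$. Tameness is not required.*

For each fixed $T$, the bounds match up to constants. They also match when $K_*\le1$. If $\epsilon>0$ and $K_*>1$, then $T\le H\log(1/\epsilon)$, so the gap is at most logarithmic. Up to that factor, each extra rollout step multiplies the necessary critic size by $\sqrt\gamma$ throughout the range $1<K_*<d$.

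*Remark 4.3.* Suppose one learner must be accurate on $E$ arbitrary admissible environments at once, and is given their labels. Then every lower bound above is multiplied by $E$. The proofs apply to the direct sum of $E$ copies of each perturbation space. Sharing a network therefore saves nothing in these worst-case bounds.

## 5 CONCLUSION

The capacity bottleneck seen in WQL is, in the worst case, shared by every one-call update rule, and we have quantified how simulation relieves it. Our results concern stationary points. They do not bound the memory of a scheduled algorithm that handles one price at a time and freezes its earlier answers. We prove stochastic convergence only for the critic of Section 3.3. Whether $d^2/D$ is attainable for $1\ll D\ll d$ remains open, as does the factor $T$ in Theorem 4.2.

## A PROOF OF LEMMA 3.1

Relabel the states in rank order, let $\pi_0$ be the all-active policy, and write $r=r(\phi)$. The policies $\pi_{k-1}$ and $\pi_k$ differ only at $k$. Subtracting their Bellman equations gives
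$$V^{\pi_{k-1}}_\lambda-V^{\pi_k}_\lambda=\rho_k\,A^{\pi_k}_\lambda(k),\qquad \rho_k=(I-\gamma P_{\pi_{k-1}})^{-1}\mathbf e_k\ge0.$$
Taking slopes in $\lambda$ and summing over $k$ yields $H\mathbf 1=\sum_k\rho_kw^{\pi_k}(k)$. Hence $\sum_k\rho_k\le(H/\kappa)\mathbf 1$.

Fix $s$. Move from $(\pi_{k-1},\phi_{k-1})$ to $(\pi_k,\phi_k)$ by first raising the price and then switching the policy. Raising the price does not decrease the advantage at $s$. Switching changes it by at most $\gamma r\,(P_0+P_1)(s,\cdot)\rho_k$. These changes total at most $2\gamma Hr/\kappa$.

Now $|A^{\pi_s}_{\phi_s}(s)|\le r$ and $r+2\gamma Hr/\kappa\le2Hr/\kappa$. Therefore
$$A^{\pi_j}_{\phi_j}(s)\ge-2Hr/\kappa\quad(s\le j),\qquad A^{\pi_j}_{\phi_j}(s)\le2Hr/\kappa\quad(s>j).$$
So at price $\phi_j$, the policy $\pi_j$ is greedy for its own value up to $2Hr/\kappa$. Contraction of the Bellman operator gives the first claim. It follows that
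$$|A^*_{\phi_j}(j)|\le r+2\gamma H^2r/\kappa\le2H^2r/\kappa,$$
and (1) gives the second. □

## B PROOF OF THEOREM 3.2

**Lemma B.1.** *The critic (3) has at most $48HKd$ parameters and a unique stationary point. At that point, $|Q^0_\lambda(s,a)-Q^*_\lambda(s,a)|\le\eta:=20H^3/K^2$ for all $s$, $a$ and $\lambda\in\Lambda$.*

*Proof.* The size is $4d\sum_i(K_i+1)\le12dK\sum_i\gamma^{i/4}\le48HKd$.

Fix the levels above $i$ and a pair $(s,a)$. The mean target $f=\mathbb E\hat f$ is concave with slopes in $[0,H]$. Its average $\bar f(\lambda)=\sigma_i^{-1}\int_0^{\sigma_i}f(\lambda+u)\,du$ is concave and $C^1$, and $0\le\bar f-f\le\delta_i^2/2$. Stationarity means
$$p_k=\bar f'(-2H+k\delta_i+p_k),\qquad v_k=f(\ell_k).$$
Since $\bar f'$ is continuous and nonincreasing with values in $[0,H]$, the solution is unique. Downward induction on $i$ gives a unique stationary point.

The map $\ell\mapsto\ell-\bar f'(\ell)$ is strictly increasing, so the knots increase with $k$ and the slopes do not. Also $\ell_0\le-H$, $\ell_{K_i}\ge H$, and
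$$(\ell_{k+1}-\ell_k)+(p_k-p_{k+1})=\delta_i.$$
Every tangent of $\bar f$ lies above $\bar f$. On $[\ell_k,\ell_{k+1}]$, the tangent at $\ell_k$ exceeds $\bar f$ by at most $(\ell_{k+1}-\ell_k)(p_k-p_{k+1})\le\delta_i^2/4$. Each stored line is a tangent lowered by at most $\delta_i^2/2$. Thus $|Q^i-f|\le\delta_i^2$ on $\Lambda$.

On $\Lambda$ we have $|V^*_\lambda|\le2H^2$, and $\gamma^{J+1}<K^{-4}$ by the choice of $J$. Applying Bellman contraction at each price bounds the error of level $0$ by
$$\sum_{i=0}^J\gamma^i\delta_i^2+2H^2\gamma^{J+1}\le\frac{9H^2}{K^2}\sum_{i\ge0}\gamma^{i/2}+\frac{2H^2}{K^4}\le\eta.\qquad\square$$

The critic also converges almost surely, for step sizes $\alpha_n\in(0,1]$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Order its coordinates by decreasing level, with slopes before values. Each step is a convex combination with a bounded target, so the iterates are bounded. Each drift is continuous, depends only on its own and earlier coordinates, and is strictly decreasing in its own. Scalar stochastic approximation with vanishing bias (Borkar, 2008, Chapter 2) then applies inductively.

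*Proof of Theorem 3.2.* Suppose first that $\gamma^T>\kappa/(8H^2)$. Use the critic alone, and read out a minimizer over $\Lambda$ of $|Q^0_\lambda(s,1)-Q^0_\lambda(s,0)|$. Comparison with $\lambda=\phi^*_s$ shows that the minimum is at most $2\eta$. By (1), the index error is at most $4\eta/\kappa\le32H^2\gamma^T\eta/\kappa^2=\epsilon$.

Otherwise add $2d$ parameters: a vector $b$, and a vector whose coordinatewise clipping to $\Lambda$ is the readout $\phi$. For each $j$ and $a$, start at $j$, take action $a$, and follow $\pi_j$ for $T-1$ more steps. Accumulate the discounted costs at price $\phi_j$, and add $\gamma^TV^0_{\phi_j}$ at the final state. Let $\hat A_j$ be the mean return for $a=1$ minus that for $a=0$.

Update $b_j$ by a sample of $\hat A_j-b_j$. Update the $j$th index parameter by $-\operatorname{sign}(b_j)(|b_j|-2\gamma^T\eta)_+$. The learner is stationary exactly when the critic is stationary, $b=\hat A$, and $\|\hat A\|_\infty\le2\gamma^T\eta$.

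At the stationary critic, Lemmas 3.1 and B.1 give
$$\big|\hat A_j-A^{\pi_j}_{\phi_j}(j)\big|\le2\gamma^T\big(\eta+2H^2r(\phi)/\kappa\big)\le2\gamma^T\eta+r(\phi)/2.$$
Taking $\phi=\phi^*$ shows that a stationary point exists. At any stationary point, $r(\phi)\le4\gamma^T\eta+r(\phi)/2$, so $r(\phi)\le8\gamma^T\eta$. Lemma 3.1 bounds the index error by $16H^2\gamma^T\eta/\kappa^2\le\epsilon$. □

## C PROOF OF THEOREM 4.1

We study directions along which the indices of one reference arm stay constant. We first construct large subspaces that contain no such direction. We then show that a small learner forces one into every large subspace.

### C.1 The reference arm

Let $\mathcal E_0$ have uniform transition rows and costs $c(s,1)=1/4$ and $c(s,0)=1/4+\lambda_s$, where $\lambda_s=s/(2d)$. Then $w^\pi\equiv1$ and $\phi^*_s=\lambda_s$.

Identify the nearby triples $(P_0,P_1,c)$ with an open subset of $\mathbb R^N$, where $N=2d^2$. Give them the simulator with $C\in\{0,1\}$ and
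$$\Pr(C,s'\mid s,a)=\tfrac12P_a(s,s')+(2C-1)\big(c(s,a)-\tfrac12\big)/d.$$
These probabilities are positive near $\mathcal E_0$, have the required marginals, and are affine in the arm. Hence, for a $D$-call learner and fixed $\theta$, the map $\mathcal E\mapsto F_{\mathcal E}(\theta)$ is a polynomial of degree at most $D$.

Nearby arms are admissible. By (1), their indices depend continuously on the arm and remain in increasing order. In this appendix, $\pi_j$ activates $\{j+1,\dots,d\}$. Thus
$$\Delta_j(\mathcal E,\phi^*_j(\mathcal E))=0\quad\text{near }\mathcal E_0. \tag{4}$$

For a real or complex direction $z=(\dot P_0,\dot P_1,\dot c)$, let $B(s,a)=\gamma\dot P_a(s,\cdot)$. The entries $B_k(s,a)$ of this row sum to zero. Define
$$u_j(s,a)=\dot c(s,a)+\sum_kB_k(s,a)\min(\lambda_j,\lambda_k).$$
For each $(s,a)$, taking second differences gives
$$B_k=2d\,(2u_k-u_{k-1}-u_{k+1}),\qquad\text{where }u_0:=u_1,\quad u_{d+1}:=u_d. \tag{5}$$
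So $(\dot c,B)\mapsto(u_1,\dots,u_d)$ is an injective linear map between spaces of dimension $d$. We may therefore prescribe the $u_j(s,a)$ freely.

Let $B^j$ be the matrix with rows $B(s,\pi_j(s))$, and let $u^j$ be the vector with entries $u_j(s,\pi_j(s))$. Consider $\mathcal E_0+tz$ for small $t$. Because the reference rows are identical, the Bellman equation shows that $V^{\pi_j}_{\lambda_j}(s)=\min(\lambda_j,\lambda_s)+W(s)$ up to a constant, where $W=t(u^j+B^jW)$. The advantage $a_j(t):=A^{\pi_j}_{\lambda_j}(j)$ is therefore
$$a_j(t)=t\big[u_j(j,1)-u_j(j,0)\big]+t^2\big[B(j,1)-B(j,0)\big](I-tB^j)^{-1}u^j. \tag{6}$$
Call $z$ *flat* if every $a_j$ vanishes identically near $t=0$.

### C.2 Proof of part (b)

Given $X\in\mathbb R^{d\times d}$, define a direction $z(X)$, linear in $X$, in two steps.

1. For each $j$, fix the difference between the perturbations of $(j,1)$ and $(j,0)$. Require $B_s(j,1)-B_s(j,0)=X_{js}$ for $s\ne j$; the zero row sum determines the remaining entry. Choose the cost difference so that $u_j(j,1)-u_j(j,0)=X_{jj}$.
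2. Choose the free values $u_j(s,0)$ so that $u^j(s)=X_{js}$ for $s\ne j$ and $u^j(j)=0$.

By (6),
$$a_j(t)=tX_{jj}+t^2\sum_{s\ne j}X_{js}^2+O(t^3).$$
Hence $z(X)$ is flat only when $X=0$.

Let $\theta$ be stationary for $\mathcal E_0$. The mean update is affine in the arm. If $m<d^2$, some $X\ne0$ therefore keeps $\theta$ stationary on $\mathcal E_0+tz(X)$ for all small $t$. Exactness forces the indices to be constant along this segment. By (4), $z(X)$ is flat, a contradiction. □

### C.3 A complex subspace with no flat direction

The preceding sum of squares can vanish over $\mathbb C$, so part (a) needs a different subspace. We use the following published result.

**Theorem C.1 (Ovsienko, 2003).** *The complex $n\times n$ matrices whose leading principal $k\times k$ submatrices are nilpotent for all $k=1,\dots,n$ form an algebraic set of dimension $n(n-1)/2$.*

Reversing the basis gives the same statement for trailing principal submatrices.

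**Lemma C.2.** *There is a complex subspace $L\subseteq\mathbb C^N$ of dimension at least $(d^2-1)/8$ that contains no nonzero flat direction.*

*Proof.* Let $n=\lfloor d/2\rfloor$ and $Z\in\mathbb C^{n\times n}$. Perturb only the pairs $(2i,1)$, and require
$$u_{2k}(2i,1)=B_{2k}(2i,1)=Z_{ik}\qquad(1\le i,k\le n).$$
The condition on $B_{2k}$ is met by solving (5) for $u_{2k-1}$ in the order $k=n,\dots,1$. If $d$ is odd, start with $u_d=0$. This defines an injective linear map $Z\mapsto z(Z)$.

Let $Z_{[k]}$ be the principal submatrix on $\{k,\dots,n\}$. Only the rows $2i$ with $i>k$ can be nonzero in $B^{2k}$ and $u^{2k}$. By (6) and the Schur complement formula,
$$a_{2k}(t)=tZ_{kk}+t^2Z_{k,>k}(I-tZ_{[k+1]})^{-1}Z_{>k,k}=1-\frac{\det(I-tZ_{[k]})}{\det(I-tZ_{[k+1]})},$$
where the empty determinant is $1$. If $z(Z)$ is flat, all these determinants equal $1$, so every $Z_{[k]}$ is nilpotent.

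By Theorem C.1, such matrices form an algebraic cone of codimension $n(n+1)/2$. A generic linear subspace of that dimension meets the cone only at $0$. Take its image as $L$, and note that $n(n+1)/2\ge(d^2-1)/8$. □

### C.4 Small learners force flat directions

Fix a tame $D$-call learner of size $m$. Let $U$ be a small open ball around $\mathcal E_0$, and put $S_\theta=\{\mathcal E\in U:F_{\mathcal E}(\theta)=0\}$.

**Lemma C.3.** *If the sets $S_\theta$ cover $U$, then some $S_\theta$ has dimension at least $N-m$.*

*Proof.* Let $\mathcal P$ be the space of $m$-tuples of polynomials of degree at most $D$ on $\mathbb R^N$. Let $f_\theta\in\mathcal P$ be the mean update at $\theta$. Its coefficients are linear combinations of its values at finitely many arms. So $\theta\mapsto f_\theta$ is Lipschitz on each of countably many sets that cover $\Theta$.

The set $\{(f,x)\in\mathcal P\times U:f(x)=0\}$ is semialgebraic. Take a finite $C^1$ cell decomposition of it, with the coordinates of $\mathcal P$ first (van den Dries, 1998, Chapter 7). Each cell has a $C^1$ parametrization $(f,u)\mapsto(f,\psi(f,u))$. Here $f$ ranges over a base cell, $u\in(0,1)^q$, and $q$ is the dimension of the cell's fibres.

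If every $S_\theta$ has dimension below $N-m$, then only cells with $q<N-m$ lie over the $f_\theta$. The maps $(\theta,u)\mapsto\psi(f_\theta,u)$ then cover $U$ by countably many Lipschitz images of subsets of spaces $\mathbb R^{m+q}$ with $m+q<N$. These images have measure zero, a contradiction. □

Complete intersections of low degree classically contain many lines. A real zero set need not be the real part of a complex complete intersection of the same dimension. We handle this with a deformation of the kind used in real algebraic geometry (Basu et al., 2006).

**Lemma C.4.** *Let $S$ be the common zero set, in an open ball of $\mathbb R^N$, of finitely many real polynomials of degree at most $D$. Suppose $S$ is nonempty and has dimension $N-k$. Let $L\subseteq\mathbb C^N$ be a subspace with $\dim L>2Dk$. Then there are $y\in S$ and a unit vector $z\in L$ such that every polynomial vanishing on $S$ vanishes on $y+\mathbb Cz$.*

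*Proof.* If $k=0$, only the zero polynomial vanishes on $S$. So assume $k\ge1$. Let $f$ be the sum of the squares of the defining polynomials.

By analytic stratification (Bochnak et al., 1998), $S$ is an analytic manifold of dimension $N-k$ near one of its points. Split the coordinates as $(u,v)\in\mathbb R^{N-k}\times\mathbb R^k$ so that it is locally a graph over $u$. Choose an open box $O$ and a compact box $R$, with $O\times R$ inside the ball, such that
$$S\cap(O\times R)=M:=\{(u,h(u)):u\in O\},$$
where $h$ is analytic and takes values in the interior of $R$.

For $\tau\in\mathbb C$, define
$$G_{\tau,i}(u,v)=\frac{\partial f}{\partial v_i}(u,v)+\tau v_i^{2D},\qquad i=1,\dots,k.$$
The first term has degree below $2D$. Thus, for $\tau\ne0$ and any complex $u$, the system $G_\tau(u,\cdot)=0$ has finitely many complex solutions.

Let $\mathcal W$ be the Zariski closure of the complex set $\{(\tau,u,v):\tau\ne0,\ G_\tau(u,v)=0\}$. It has dimension at most $N-k+1$, and none of its components lies in $\{\tau=0\}$. Its slice $\mathcal W_0$ at $\tau=0$ therefore has dimension at most $N-k$.

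For $u\in O$ and real $\tau\downarrow0$, minimize $f(u,v)+\tau\sum_iv_i^{2D+1}/(2D+1)$ over $v\in R$. The minimizers converge to $h(u)$, the unique minimizer at $\tau=0$. They are eventually interior, so they solve $G_\tau=0$. Hence $M\subseteq\mathcal W_0$.

Let $Y$ be the complex Zariski closure of $M$. It is irreducible because $M$ is a connected analytic manifold. It has dimension at least $N-k$ because $M$ projects onto $O$. So $Y$ is a component of $\mathcal W_0$. Since $M$ is Zariski dense in $Y$, we can choose $y\in M$ on no other component.

Take $y_\tau\to y$ with $G_\tau(y_\tau)=0$. The coefficients of $t,\dots,t^{2D}$ in the polynomials $G_{\tau,i}(y_\tau+tz)$ give $2Dk$ homogeneous equations of positive degree in $z$. Since $\dim L>2Dk$, they have a common solution $z_\tau\in L$ of unit length. Thus $G_\tau$ vanishes on $y_\tau+\mathbb Cz_\tau$.

Along a subsequence, $z_\tau\to z$, and so $y+\mathbb Cz\subseteq\mathcal W_0$. A line is irreducible, so it lies in a single component. That component contains $y$, and is therefore $Y$. Every polynomial vanishing on $S$ vanishes on $Y$, which proves the claim. □

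*Proof of Theorem 4.1(a).* Suppose a tame exact learner has $2Dm<(d^2-1)/8$. Let $L$ be the subspace from Lemma C.2.

Every arm in $U$ has a stationary point, so Lemma C.3 gives a nonempty set $S_\theta$ of codimension at most $m$. All arms in it have the index vector $\Phi(\theta)$. By (4), each polynomial $\Delta_j(\cdot,\Phi_j(\theta))$ vanishes on $S_\theta$. Lemma C.4 now gives $y\in S_\theta$ and a unit vector $z\in L$ with
$$\Delta_j\big(y+tz,\phi^*_j(y)\big)=0\qquad\text{for all }t\in\mathbb C\text{ and all }j.$$

Shrink $U$ to $\mathcal E_0$, and pass to a subsequence along which the unit vectors converge. The limit is a unit vector $z\in L$ with $\Delta_j(\mathcal E_0+tz,\lambda_j)\equiv0$ for every $j$. By (2), $z$ is flat. This contradicts Lemma C.2.

The two learners claimed in the theorem are those of Sections 3.1 and 3.2. □

## D PROOF OF THEOREM 4.2

For the upper bound, use Section 3.1 if $K_*=d$. Otherwise apply Theorem 3.2 with $K=\lceil26H^{5/2}K_*/\kappa\rceil$.

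For the lower bound, we make an index depend on products of two transition probabilities that no single rollout sees together.

**Lemma D.1.** *Let $K,T\ge1$ be integers, both at most $d/8$. If an $\epsilon$-accurate $T$-rollout learner has size $m\le dK/(8T)$, then $\epsilon\ge\gamma^{T+1}/(288K^2)$.*

*Proof.* Put $n=\lfloor d/(2T)\rfloor-1\ge d/(4T)$, so that $m\le nK/2$. Let $\mu_k=k/(K+1)$. For $x\in[-1,1]^{n\times K}$, with the convention $x_{0j}=0$, define an arm $\mathcal E_x$ as follows. All costs are deterministic, and zero unless stated.

- States $h_0,\dots,h_{K+1}$ are absorbing. The passive cost at $h_k$ is $\mu_k$.
- For $i=0,\dots,n$, lane $i$ is a path $(i,1)\to\dots\to(i,T)$ under both actions. From $(i,T)$, both actions lead to the distribution
$$\frac1{K+2}\Big[\sum_{k=0}^{K+1}\mathbf e_{h_k}+\frac14\sum_{j=1}^Kx_{ij}\big(2\mathbf e_{h_j}-\mathbf e_{h_{j-1}}-\mathbf e_{h_{j+1}}\big)\Big].$$
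- For $j=1,\dots,K$, state $q_j$ has passive cost $\mu_j$. Under action $a$, it enters lane $i\ge1$ with probability $(1+a(1-\gamma)x_{ij})/(2n)$. Otherwise it enters lane $0$.

All probabilities are nonnegative. The construction uses $2K+2+(n+1)T\le d$ states, and we pad it with absorbing states. Actions affect transitions only at the $q_j$, where $|w^\pi(q_j)-1|\le\gamma(1-\gamma)H/2\le1/2$. So $\mathcal E_x$ is admissible, and all its advantage slopes are at most $3/2$.

We have $V^*_\lambda(h_k)=H\min(\lambda,\mu_k)$. For $1\le j,k\le K$, the expression
$$2\min(\mu_j,\mu_k)-\min(\mu_j,\mu_{k-1})-\min(\mu_j,\mu_{k+1})$$
equals $1/(K+1)$ if $k=j$, and zero otherwise. Consequently,
$$V^*_{\mu_j}(i,1)-V^*_{\mu_j}(0,1)=\frac{\gamma^THx_{ij}}{4(K+1)(K+2)},\qquad A^*_{\mu_j}(q_j)=\frac{\gamma^{T+1}\sum_ix_{ij}^2}{8n(K+1)(K+2)}. \tag{7}$$
In particular, $q_j$ has index $\mu_j$ when $x=0$.

A trajectory with at most $T$ calls uses at most one transition row that depends on $x$. So $F_{\mathcal E_x}(\theta)$ is affine in $x$. Fix $\theta$ stationary at $x=0$. It remains stationary on the intersection of the cube with a subspace of codimension at most $m$.

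A vertex $x$ of this intersection has at least $nK-m\ge nK/2$ coordinates equal to $\pm1$. This is the usual argument for Gelfand widths (Pinkus, 1985). Some column $j$ then has $\sum_ix_{ij}^2\ge n/2$. By (7), the slope bound $3/2$ and the inequality $(K+1)(K+2)\le6K^2$, the index of $q_j$ in $\mathcal E_x$ differs from $\mu_j$ by at least $\gamma^{T+1}/(144K^2)$. The readout $\Phi(\theta)$ errs by at least half of this on one of the two arms. □

We also need the bound $m\ge d-1$. Let $d-1$ states move to a zero-cost absorbing state under both actions. Give state $s$ Bernoulli costs with passive mean $(1+x_s)/2$ and active mean $(1-x_s)/2$, where $x\in[-1,1]^{d-1}$. Its index is $x_s$, and the mean update is again affine in $x$. If $m<d-1$, then $x=0$ shares a stationary point with some $x$ of sup norm $1$. This is impossible for $\epsilon<1/2$.

Finally, put $K=\lfloor\sqrt\gamma K_*/17\rfloor$. Then $K\le d/8$ and $288K^2\epsilon<\gamma^{T+1}$. If $K\ge1$, Lemma D.1 gives $m>dK/(8T)$. In every case,
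$$m\ge\max\Big\{d-1,\ \frac{dK}{8T}\Big\}\ge c_1\,d\Big(1+\frac{K_*}{T}\Big)$$
for a constant $c_1>0$ that depends only on $\gamma$. □
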